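# The most probable string: a proof from right to left

Claude

*Autonomous unpublished manuscript*

**Abstract**

De la Higuera and Oncina showed how to decide whether a probabilistic finite automaton generates a string of probability above $p$, in time polynomial in the size of the automaton and in $1/p$. The existing proofs first bound the length of such a string and then search the prefixes up to that length. We show that the first stage disappears if strings are built from right to left. For an automaton with $d$ states, two one-line inequalities prove that the search is complete and extends fewer than $d/p$ strings. The cost is $O(|\Sigma|d^3/p)$ arithmetic operations. We also give short proofs of the companion results on strings of bounded length, for samplable machines and for probabilistic context-free grammars.

*Keywords:* Probabilistic automata, consensus string, backward probabilities.

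## 1 Introduction

An ambiguous probabilistic machine spreads the probability of a string over many parses, so its best parse need not yield its most probable string, or *consensus string*. Finding that string is $\mathcal{NP}$-hard. This was shown for grammars by Sima'an [10], and for finite state models by Goodman [6], Casacuberta and de la Higuera [2], and Lyngsø and Pedersen [8].

De la Higuera and Oncina [4] observed that strings of probability above a threshold $p$ can nevertheless be found in time polynomial in $1/p$. When a length bound $b$ is supplied, they give a randomized algorithm and an exact search over prefixes. For a probabilistic finite automaton (PFA) with $d$ states, the latter takes $O(b|\Sigma|d^2/p)$ operations. Their strongest conclusion, which we regard as the main theorem, is that for PFA the parameter $b$ drops out: time polynomial in the size of the automaton and in $1/p$ suffices.

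The difficulty is to find a suitable $b$. In [4] it comes from Chebyshev's inequality, after the mean and variance of the length have been computed by summing matrix series. This bound is computable in polynomial time, but its value can be exponential (see Section 5). In later work [5] the same authors obtain a polynomial algorithm, through a length bound of order $d^2/p$ proved by a combinatorial analysis of the paths of the automaton.¹ More recently, Gorman and Allauzen [7] have given an A\* search for acyclic automata, which also proceeds from left to right.

The closest argument to ours comes from Markov chains. Norris, Peres and Zhai [9, Proposition 1.1 and Lemma 2.1] show that an $n$-state chain first hits a given state at time $t>n$ with probability at most $n/t$. They cut the trajectory at each intermediate time and sum over the states. Properties 1 and 2 below are the analogues, for strings, of their two steps. Their result supplies $b=O(d/p)$, and feeding this into the prefix search of [4] gives a two-stage proof with cost $O(|\Sigma|d^3/p^2)$.

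Our contribution is to use the sum over states as the pruning test of a search over *suffixes*. That sum then bounds the whole search tree. Neither a length bound nor a count of the strings kept at each length is needed, and the number of operations becomes linear in $1/p$.

Section 2 fixes the notations. Section 3 contains the entire proof of the main theorem and uses no outside result. Section 4 treats the bounded results of [4], Section 5 discusses the length of the consensus string, and Section 6 concludes.

¹ This description of the bound in [5] is from memory. No proof below depends on it.

## 2 Definitions and notations

### 2.1 Strings and distributions

We write $\Sigma^\star$ for the set of strings over a finite alphabet $\Sigma$, $\lambda$ for the empty string and $|w|$ for the length of $w$. The strings of length $k$ form $\Sigma^k$, and those of length at most $k$ form $\Sigma^{\le k}$. If $w=uv$, then $u$ is a prefix and $v$ a suffix of $w$. Either may be empty.

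A probabilistic machine $\mathcal M$ defines a distribution $Pr_{\mathcal M}$ over $\Sigma^\star$. To *parse* $w$ is to compute $Pr_{\mathcal M}(w)$.

### 2.2 Probabilistic finite automata

**Definition 1.** A PFA $\mathcal A$ with $d$ states consists of a row vector $\mathbf S$, a $d\times d$ matrix $\mathbf M_a$ for each $a\in\Sigma$, and a column vector $\mathbf F$. All entries are non-negative and, with $\mathbf 1$ the all-ones column vector,
$$\mathbf S\mathbf 1=1,\qquad \mathbf F+\sum_{a\in\Sigma}\mathbf M_a\mathbf 1=\mathbf 1 .$$

The automaton draws its first state from $\mathbf S$. In state $q$, it halts with probability $\mathbf F[q]$, or emits $a$ and moves to $q'$ with probability $\mathbf M_a[q,q']$. Put $\mathbf M_{a_1\cdots a_n}=\mathbf M_{a_1}\cdots\mathbf M_{a_n}$ and $\mathbf M_\lambda=I$. Then:

- $(\mathbf S\mathbf M_u)[q]$ is the probability that the first $|u|$ steps emit $u$ and lead to $q$;
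- $(\mathbf M_v\mathbf F)[q]$ is the probability that, started in $q$, the automaton emits exactly $v$ and halts;
- $Pr_{\mathcal A}(w)=\mathbf S\mathbf M_w\mathbf F$.

### 2.3 About sampling

**Definition 2** ([4]). A machine $\mathcal M$ is *strongly samplable* if it has a polynomial time parser and a bounded sampler. Given $b$, the sampler runs in time polynomial in $b$, returns each $w\in\Sigma^{\le b}$ with probability $Pr_{\mathcal M}(w)$, and fails with the remaining probability.

### 2.4 The problems

**Name:** Most probable string (MPS)
**Instance:** A machine $\mathcal M$ and a threshold $p$
**Question:** Does some $w\in\Sigma^\star$ satisfy $Pr_{\mathcal M}(w)>p$?

**Name:** Bounded most probable string (BMPS)
**Instance:** A machine $\mathcal M$, a threshold $p$ and an integer $b\ge 0$
**Question:** Does some $w\in\Sigma^{\le b}$ satisfy $Pr_{\mathcal M}(w)>p$?

We call such a $w$ a *solution*. We assume $0<p<1$, since there is no solution for $p\ge1$ and a bound in terms of $1/p$ says nothing for $p=0$. For bit complexity, all probabilities in an instance are fractions written in binary.

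## 3 Solving the most probable string problem

### 3.1 Starting from every state

Let $\mathcal A$ be a PFA with $d$ states. For a string $v$, add up the probabilities of generating $v$ from each state:
$$h(v)=\sum_{q}(\mathbf M_v\mathbf F)[q].$$

**Property 1.** For all strings $u$ and $v$, $Pr_{\mathcal A}(uv)\le h(v)$.

*Proof.* We have $Pr_{\mathcal A}(uv)=\sum_q(\mathbf S\mathbf M_u)[q]\,(\mathbf M_v\mathbf F)[q]$, and each $(\mathbf S\mathbf M_u)[q]$ is at most 1. ∎

**Property 2.** $\sum_{v\in\Sigma^\star}h(v)\le d$.

*Proof.* For each of the $d$ states $q$, the numbers $(\mathbf M_v\mathbf F)[q]$, $v\in\Sigma^\star$, are probabilities of disjoint events. ∎

### 3.2 A search over suffixes

```
Data:   a PFA A, a threshold p
Result: all strings of probability greater than p

procedure explore(v)
    if h(v) > p then
        if Pr_A(v) > p then report v;
        foreach a in Σ do explore(av);

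begin
    explore(λ)
```
**Algorithm 1.** Solving MPS from right to left.

**Theorem 1.** Algorithm 1 reports exactly the strings $w$ with $Pr_{\mathcal A}(w)>p$, using $O(|\Sigma|d^3/p)$ arithmetic operations. Its bit complexity is polynomial in the size of the instance and in $1/p$.

*Proof.* Say that $v$ is *extended* if `explore`$(v)$ is called and $h(v)>p$.

Only solutions are reported. Conversely, if $w$ is a solution, every suffix $v$ of $w$ has $h(v)>p$ by Property 1. These suffixes are therefore extended one after another, from $\lambda$ to $w$, and $w$ is reported.

By Property 2, fewer than $d/p$ strings are extended. No string is called twice, because $av$ is called only from $v$. So there are at most $1+|\Sigma|d/p$ calls. Each costs $O(d^2)$ operations: we compute $\mathbf M_{av}\mathbf F=\mathbf M_a(\mathbf M_v\mathbf F)$ from the caller's vector, and obtain $h(av)$ and $Pr_{\mathcal A}(av)$ from the result. The string $av$ is stored as the letter $a$ and a pointer to $v$.

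Finally, if $v$ is called, its $|v|$ proper suffixes were extended, so $|v|<d/p$. Let $D$ be the product of the denominators in $\mathcal A$. The numbers computed for $v$ are multiples of $D^{-(|v|+2)}$ lying in $[0,d]$, so they have polynomially many bits. ∎

This proves the main theorem. It also solves BMPS for PFA, even when $b$ is written in binary: we discard the reported strings that are longer than $b$.

### 3.3 Finding the consensus string

**Corollary 1.** A consensus string of a PFA can be found in $O(|\Sigma|d^3/p^*)$ arithmetic operations, where $p^*$ is its probability. The value $p^*$ need not be known.

*Proof.* Run Algorithm 1 with $p=\frac12,\frac14,\dots$ until a run reports some string, and return the most probable string of that run. The last threshold is at least $p^*/2$, so the values of $1/p$ add up to at most $4/p^*$. ∎

## 4 What if a length bound is given?

For more general machines, the results of [4] concern BMPS, with time polynomial in $b$. We now prove these as well.

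### 4.1 Solving by sampling

The next statement is Theorem 1 of [4], where it is proved by estimating frequencies with a Chernoff bound. Since we can parse, it is enough to see a solution once. Sampling candidates and parsing them was already used by Clark [3].

**Theorem 2.** Let $\mathcal M$ be strongly samplable and $0<\delta<1$. Then BMPS has a randomized algorithm running in time polynomial in $b$, $1/p$ and $\log(1/\delta)$. It never errs on negative instances, and errs with probability at most $\delta$ on positive ones.

*Proof.* Call the sampler $m=\lceil\frac1p\ln\frac1\delta\rceil$ times independently, parse the strings returned, and accept if one of them is a solution. A negative instance is never accepted. A fixed solution is missed with probability at most $(1-p)^m\le e^{-pm}\le\delta$. ∎

The algorithm of [4] has the further feature of parsing only $O(1/p)$ strings. To retain it, let $k=\lceil\log_2\frac1\delta\rceil$, make $m=\lceil4k/p\rceil$ draws, and parse a string only on its $k$th appearance. There are at most $m/k$ parses. If $X$ counts the appearances of a fixed solution, Markov's inequality gives
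$$Pr(X<k)\le2^k\,\mathbb E[2^{-X}]\le2^k(1-p/2)^m\le2^ke^{-2k}\le2^{-k}\le\delta .$$

### 4.2 A direct computation

The exact bounded algorithms of [4] are the mirror image of Algorithm 1. The argument here is essentially theirs, with some freedom in the pruning test.

**Theorem 3.** Suppose that a function $g$ satisfies, for all $u\in\Sigma^{\le b}$,
$$Pr_{\mathcal M}(u\Sigma^{\le b-|u|})\ \le\ g(u)\ \le\ Pr_{\mathcal M}(u\Sigma^\star).$$
Then BMPS can be solved deterministically by evaluating $g$ and $Pr_{\mathcal M}$ on at most $1+|\Sigma|(b+1)/p$ strings of $\Sigma^{\le b}$.

*Proof.* Run Algorithm 1 with $g$ in place of $h$ and $va$ in place of $av$, making no call on strings longer than $b$. By the left inequality, every prefix of a solution passes the test, so every solution is reported. By the right inequality, $g$ sums to at most 1 over the strings of each length. Hence fewer than $(b+1)/p$ strings pass the test. ∎

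The choice $g(u)=Pr_{\mathcal M}(u\Sigma^\star)$ covers every machine whose string and prefix probabilities can be computed. For a PFA it is $g(u)=\mathbf S\mathbf M_u\mathbf 1$. Passing the vector $\mathbf S\mathbf M_u$ from call to call gives the bound $O((b+1)|\Sigma|d^2/p)$ of [4].

### 4.3 Generalizing to grammars

For a probabilistic context-free grammar $G$, the argument in [4] relies on Stolcke's algorithm for prefix probabilities [11]. An ordinary parser is enough if we use the standard device of a wildcard letter.

**Corollary 2.** BMPS for $G$ reduces to parsing $O(|\Sigma|(b+1)^2/p)$ strings of length at most $b$ in a grammar of size $O(|G|+|\Sigma|)$.

*Proof.* Let $\diamond$ be a new letter. In the rules of $G$, replace each letter $a$ by a new non-terminal $T_a$, and add rules $T_a\to a$ and $T_a\to\diamond$ of probability $\frac12$ each. The resulting grammar $G'$ draws a string from $G$ and masks each letter independently with probability $\frac12$. Hence, for $u\in\Sigma^\star$,
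$$Pr_G(u\Sigma^k)=2^{|u|+k}\,Pr_{G'}(u\,\diamond^k).$$
The case $k=0$ gives $Pr_G(u)$. The sum over $0\le k\le b-|u|$ gives $g(u)=Pr_G(u\Sigma^{\le b-|u|})$. Now apply Theorem 3. ∎

As in [4], parsing is taken as a primitive. If $G$ is in Chomsky normal form, substituting the two rules of each $T_a$ back in leaves $G'$ in that form. The inside algorithm [1] then parses a string of length $n\geq 1$ in $O(|G|n^3)$ arithmetic operations.

## 5 How long can the consensus string be?

A length bound now comes as a by-product. Up to an additive constant in the number of states, it also follows from [9].

**Corollary 3.** In a PFA with $d$ states, every string $w$ satisfies $(|w|+1)\,Pr_{\mathcal A}(w)\le d$.

*Proof.* Sum Property 1 over the $|w|+1$ suffixes of $w$ and apply Property 2. ∎

On the other hand, the length of the consensus string is not polynomially bounded in the size of the PFA alone. This is shown in [4] with cycles of distinct prime lengths. Two states suffice. For an integer $N\ge2$, let $\gamma=1/N$, $\Sigma=\{a\}$ and
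$$\mathbf S=(1\ \ 0),\qquad \mathbf M_a=\begin{pmatrix}1-\gamma&\gamma\\0&1-\gamma\end{pmatrix},\qquad \mathbf F=\begin{pmatrix}0\\\gamma\end{pmatrix}.$$
This PFA has size $O(\log N)$, and $Pr_{\mathcal A}(a^n)=n\gamma^2(1-\gamma)^{n-1}$. For $n\geq1$, the ratio $Pr_{\mathcal A}(a^{n+1})/Pr_{\mathcal A}(a^n)=(1+\frac1n)(1-\gamma)$ is strictly decreasing and equals 1 at $n=N-1$. The consensus strings are therefore $a^{N-1}$ and $a^N$, each of probability at most $1/N$.

The same automaton shows why the direction of the search matters. Take $p=\frac12$, so that there is no solution. The mean length is $2N-1$, and the Chebyshev bound of [4] is at least as large. For every $n<N/2$,
$$Pr_{\mathcal A}(a^n\Sigma^\star)\ge(1-\gamma)^n\ge1-n/N>\tfrac12 .$$
With that bound, the prefix search extends at least $N/2$ strings, which is exponential in the size of the instance. Algorithm 1 extends fewer than $d/p=4$.

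## 6 Conclusion

The results of [4] have been recovered in the following form.

1. For PFA, both MPS and BMPS can be solved in time polynomial in the size of the instance and in $1/p$. The proof consists of Properties 1 and 2 and a count of the calls in Algorithm 1. It yields all solutions in $O(|\Sigma|d^3/p)$ arithmetic operations.
2. For strongly samplable machines, BMPS has a Monte Carlo algorithm whose analysis is the inequality $(1-p)^m\le e^{-pm}$.
3. BMPS has an exact pseudo-polynomial algorithm whenever string and prefix probabilities are computable in polynomial time. For context-free grammars a parser suffices.
4. A string of probability $p$ in a PFA has length less than $d/p$, yet the consensus string of a two-state PFA can be exponentially long in the size of the automaton.

Property 2 relies on there being only $d$ states from which a suffix can be generated. A grammar can have infinitely many configurations in that role, so the argument does not remove the length bound for grammars.
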